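\documentclass{scrartcl}
\KOMAoptions{paper=letter}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tc}{\mathit{TC}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Proof of the Characterization of the Top Cycle via Strategyproofness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brandt and Lederer proved that the top cycle is the only social choice correspondence that depends on nothing but the majority margins and satisfies Fishburn-strategyproofness, set non-imposition, and homogeneity. We give a short, self-contained proof of this theorem in the original setting of strict preferences and variable electorates. Its main step takes a profile in which a member of the top cycle is not chosen, puts all other members into a majority tie, and shrinks the tied set one alternative at a time. The argument also proves the second theorem of Brandt and Lederer: if set non-imposition is replaced by non-imposition and neutrality, then strategyproofness is equivalent to being a robust dominant set rule.
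\end{abstract}

\section{Introduction}

By the theorem of \citet{Gibb73} and \citet{Satt75}, a voting rule that always names one winner and has at least three possible winners is dictatorial or manipulable. Social choice correspondences (SCCs), which may name several winners, can escape this conclusion if voters compare sets cautiously. An example is the \emph{top cycle}, which selects the smallest non-empty set whose members beat all other alternatives in majority comparisons. It cannot be manipulated by voters who compare sets according to Fishburn's extension.

\citet{BrLe23} showed that this property singles out the top cycle among the SCCs that are pairwise (only majority margins matter), homogeneous (copying the electorate has no effect), and set non-imposing (every non-empty set is a possible outcome). They also determined all strategyproof SCCs that are pairwise, homogeneous, neutral, and non-imposing. Their proof consists of thirteen lemmas. Most of the effort goes into showing that every member of the top cycle is chosen. For this, they normalize a counterexample along a Hamiltonian cycle, consider all permutations of the normalized profile, and compare these by two further inductions. Top cycles with at most three elements require a separate argument.

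In this paper, we prove both theorems under the original assumptions, and we replace this part of the proof by one short induction. In a smallest counterexample, exactly one member of the top cycle is unchosen. We call it the \emph{hole}. Strengthening another member within the top cycle may move the hole, but cannot remove it as long as the top cycle stays the same. We can therefore tie all other members of the top cycle. We then confine the hole to a smaller and smaller set, until it sits at an alternative that has to be chosen. The original proof must show that differently labelled profiles have the same hole, which is laborious without neutrality. We only need to know a set that contains it.

\section{Related Work}

The set extension used here goes back to \citet{Fish72} and \citet{Gard79}, and the top cycle to \citet{Good71} and \citet{Smit73}, among others. \citet{BrBr11} and \citet{Bran15} relate the strategyproofness of SCCs, including the top cycle, to their behavior under swaps of two alternatives. \citet{BrGe16} obtained computer evidence, for few alternatives and no majority ties, that the top cycle is the finest Fishburn-strategyproof majoritarian Condorcet extension.

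The only earlier proof of the two theorems that we know of is that of \citet{BrLe23}, whose lemmas we number as in the arXiv version. We assume none of their results, but we take several ideas from them. These are the route through strong Condorcet-consistency, the addition of two voters with opposite preferences, the choice of a counterexample with a smallest top cycle, and the modification of such a counterexample by swaps. Our Lemmas~\ref{lem:sp} and~\ref{lem:sole} correspond to parts of their Lemmas~4 and~5. The uniqueness of the hole is their Lemma~8, for which we give a direct proof. Our Lemmas~\ref{lem:robust} and~\ref{lem:cc} shorten their Lemmas~6, 12, and~13, and the first of these already introduces ties among chosen alternatives to obtain robustness. The easy direction of Theorem~\ref{thm:robust} and the passage from robustness to the top cycle follow their arguments. The main new ingredient is Steps~2 and~3 of Lemma~\ref{lem:contain}, which take the place of their Lemmas~7 and~9--11. Their Lemmas~2 and~3, on Hamiltonian cycles and connectors, are no longer needed.

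\section{Preliminaries}

Let $A$ be a finite set of $m$ alternatives. A \emph{profile} $R$ assigns a strict total order $\succ_i$ on $A$ to each voter $i$ of a finite, non-empty electorate $N\subseteq\mathbb{N}$. The electorate may vary. The \emph{majority margins} of $R$ are
\[
g_R(x,y)=|\{i\in N\colon x\succ_i y\}|-|\{i\in N\colon y\succ_i x\}|.
\]
Given margins $g$, we say that $x$ \emph{beats} $y$, written $x\succ_g y$, if $g(x,y)>0$, and that $x$ \emph{weakly dominates} $y$, written $x\succsim_g y$, if $g(x,y)\geq 0$. For any relation $\succ$, we write $X\succ Y$ if $x\succ y$ for all $x\in X$ and $y\in Y$.

A non-empty set $X$ is \emph{dominant} if $X\succ_g A\setminus X$, and $x$ is the \emph{Condorcet winner} if $\{x\}$ is dominant. Any two dominant sets $X,Y$ are nested, since otherwise some $x\in X\setminus Y$ and $y\in Y\setminus X$ would beat each other. The smallest dominant set is the \emph{top cycle} $\tc(g)$. These notions apply to a profile $R$ through $g_R$.

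\subsubsection*{Social Choice Correspondences}

An \emph{SCC} $f$ maps each profile $R$ to a non-empty set $f(R)\subseteq A$ of \emph{chosen} alternatives. It is
\begin{itemize}
\item \emph{pairwise} if $g_R=g_{R'}$ implies $f(R)=f(R')$;
\item \emph{homogeneous} if $f(nR)=f(R)$ whenever $nR$ consists of $n\geq 1$ copies of $R$;
\item \emph{neutral} if permuting the alternatives in $R$ permutes $f(R)$ in the same way;
\item \emph{non-imposing} if every singleton subset of $A$ is a value of $f$;
\item \emph{set non-imposing} if every non-empty subset of $A$ is a value of $f$;
\item \emph{strongly Condorcet-consistent} if $f(R)=\{x\}$ holds exactly when $x$ is the Condorcet winner in $R$.
\end{itemize}
It is a \emph{dominant set rule} if $f(R)$ is always dominant in $R$. Such a rule is \emph{robust} if $f(R')\subseteq f(R)$ whenever $f(R)$ is dominant in $R'$.

\subsubsection*{Fishburn's Extension and Strategyproofness}

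For distinct non-empty sets $X,Y\subseteq A$, voter $i$ prefers $Y$ to $X$, written $Y\succ_i^F X$, if
\[
Y\setminus X\succ_i X\quad\text{and}\quad Y\succ_i X\setminus Y.
\]
Equivalently, $\succ_i$ ranks the three \emph{blocks} $Y\setminus X$, $X\cap Y$, and $X\setminus Y$ in this order. Blocks may be empty, and alternatives outside $X\cup Y$ may be ranked anywhere. An SCC $f$ is \emph{strategyproof} if there are no profiles $R,R'$ on the same electorate that differ only in the order of one voter $i$ and satisfy $f(R')\succ_i^F f(R)$, where $\succ_i$ is the voter's order in $R$.

\section{Results}

We prove the following two theorems of \citet{BrLe23}, for any number of alternatives.

\begin{theorem}\label{thm:robust}
A pairwise, homogeneous, neutral, and non-imposing SCC is strategyproof if and only if it is a robust dominant set rule.
\end{theorem}

\begin{theorem}\label{thm:tc}
An SCC is pairwise, homogeneous, set non-imposing, and strategyproof if and only if it is the top cycle.
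\end{theorem}

The two theorems share one proof, which is given in full in the appendix. Lemma~\ref{lem:sp} describes how a pairwise and strategyproof SCC can react to a change of the margins. Under strong Condorcet-consistency, it follows that an alternative is chosen if it is the only one that weakly dominates some other alternative (Lemma~\ref{lem:sole}). These two facts force the whole top cycle into the choice set (Lemma~\ref{lem:contain}). Once this is known, all chosen alternatives can be tied without changing the outcome, which gives both dominance and robustness (Lemma~\ref{lem:robust}). Finally, the axioms of either theorem imply strong Condorcet-consistency (Lemma~\ref{lem:cc}).

The induction in Lemma~\ref{lem:contain} works as follows. The top cycle is split into a tied set $D$, an alternative $t$, and a remainder that is beaten by $D$. The hole lies in $D\cup\{t\}$. We weaken $t$ until it weakly dominates just one $c\in D$. If the hole is $t$, we let $c$ beat the rest of $D$, which forces $t$ to be chosen and drives the hole into $D$. Now $c$ takes the role of $t$, and $t$ joins the remainder. Along the way, we make the original hole $x$ beat every other alternative that joins the remainder. The last member of $D$ is then the only alternative that weakly dominates $x$, so it cannot be the hole.

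\begin{remark}[Role of the axioms]
Neutrality and the two non-imposition conditions are used only in Lemma~\ref{lem:cc} and in the last line of the proof of Theorem~\ref{thm:tc}. In particular, Lemma~\ref{lem:robust} also recovers the variant of \citet[Lemma~11]{BrLe23} that assumes strong Condorcet-consistency in their place.
\end{remark}

\begin{remark}[Majority ties]
Like the original proof, ours uses majority ties and a variable electorate. We do not address the further variants that Brandt and Lederer mention in their remarks, such as the one for profiles without majority ties.
\end{remark}

\appendix

\section{Omitted Proofs}

\subsection{Notation}

Let $\G$ be the set of all functions $g\colon A\times A\to 2\mathbb{Z}$ with $g(a,b)=-g(b,a)$. To \emph{reinforce $a$ against $b$}, where $a\neq b$, is to raise $g(a,b)$ by $2$ and lower $g(b,a)$ by $2$. To \emph{push down $z$} is to reinforce every other alternative once against $z$. A set $X$ is \emph{tied} if $g$ vanishes on $X\times X$.

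Every $g\in\G$ is the margin function of a profile \citep{McGa53}. Indeed, two voters with opposite orders yield $g=0$, and adding two voters with the orders $a,b,z_1,\dots,z_{m-2}$ and $z_{m-2},\dots,z_1,a,b$ reinforces $a$ against $b$. For a pairwise SCC $f$, we may thus write $f(g)$. If $f$ is also homogeneous, then
\[
f(R)=f(2g_R)\qquad\text{and}\qquad f(ng)=f(g)\quad\text{for all integers } n\geq 1.
\]
The profile $R$ and the function $2g_R\in\G$ have the same dominant sets. So for such an SCC, it suffices to verify strong Condorcet-consistency, dominance, and robustness on $\G$, and every value of $f$ is attained on $\G$.

\subsection{Structure of the Top Cycle}

We regard $\succsim_g$ as a directed graph and use two observations.
\begin{itemize}
\item[(T1)] A dominant set $T$ is the top cycle if and only if $\succsim_g$ is strongly connected on $T$. The reason is that a non-empty subset of $T$ is dominant exactly when no edge enters it from the rest of $T$.
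\item[(T2)] If $b\succ_g a$, then reinforcing $a$ against $b$ deletes no edge, because margins are even. Hence it creates no new dominant set, and the new top cycle contains the old one.
\end{itemize}

\subsection{Implications of Strategyproofness}

The following lemma contains all the consequences of strategyproofness that we need.

\begin{lemma}\label{lem:sp}
Let $f$ be pairwise and strategyproof, let $g,g'\in\G$, and put $X=f(g)$ and $Y=f(g')$.
\begin{itemize}
\item[(a)] If $g'$ arises from $g$ by pushing down some $z\notin X$, then $Y=X$.
\item[(b)] If $g'$ arises from $g$ by reinforcing some $a$ against $b\notin X$, then either $Y=X$, or $a\in X\setminus Y$ and $X\cap Y\neq\emptyset$.
\item[(c)] If $g'$ arises from $g$ by reinforcing $a\in X$ against $b\in X$, then either $Y=X$, or $a\in Y$ and $b\notin Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $Y\neq X$, and call an order \emph{tempted} if it ranks the blocks $Y\setminus X$, $X\cap Y$, $X\setminus Y$ in this order. To a profile with margins $g$, we can add a voter with any tempted order and a voter with the opposite order, and the margins remain $g$. The first voter prefers $Y$ to $X$. So no deviation from a tempted order may turn $g$ into $g'$.

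If $z\notin X$, some tempted order ranks $z$ first, and moving $z$ to the last place pushes it down. This proves (a).

In (b) and (c), no tempted order ranks $b$ directly above $a$, since swapping them would reinforce $a$ against $b$. Hence $a$ and $b$ both lie in $X\cup Y$, they lie in different blocks, and the block of $a$ is not the next non-empty block after that of $b$. If $b\notin X$, then $b$ is in the first block, so $a$ is in the third and the second is non-empty. If $a,b\in X$, then $a$ is in the second block and $b$ is in the third.
\end{proof}

\subsection{Consequences of Strong Condorcet-Consistency}

Throughout this subsection, $f$ is a pairwise, homogeneous, strategyproof, and strongly Condorcet-consistent SCC. We call $t$ the \emph{sole dominator} of $d$ if it is the only alternative in $A\setminus\{d\}$ that weakly dominates $d$.

\begin{lemma}\label{lem:sole}
If $t$ is the sole dominator of $d$ in $g\in\G$, then $t\in f(g)$.
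\end{lemma}

\begin{proof}
Otherwise, push down $t$ until $d$ is the Condorcet winner. The choice set does not change by Lemma~\ref{lem:sp}(a), so $f(g)=\{d\}$. Then $d$ is the Condorcet winner in $g$, contrary to $t\succsim_g d$.
\end{proof}

\begin{lemma}\label{lem:contain}
$\tc(g)\subseteq f(g)$ for all $g\in\G$.
\end{lemma}

\begin{proof}
Suppose not, and let $T$ be the top cycle of a counterexample, with $|T|$ as small as possible. Condorcet winners are chosen, so $|T|\geq 2$. Let $\G_T=\{g\in\G\colon \tc(g)=T\}$. The \emph{holes} of $g\in\G_T$ are the elements of $T\setminus f(g)$.

\medskip\noindent
\textbf{Step 1: Each $g\in\G_T$ has at most one hole.}

Suppose that $y$ and $z$ are distinct holes. Push down $y$ until all other alternatives beat it. The choice set is unchanged, and the new top cycle $T_y$ is a subset of $T\setminus\{y\}$. By the minimality of $|T|$, we have $T_y\subseteq f(g)$. Thus $T_y$ contains neither $y$ nor $z$, and $T_y\succ_g A\setminus(T_y\cup\{y\})$. Define $T_z$ in the same way. Both sets are dominant in the restriction of $g$ to $A\setminus\{y,z\}$, so we may assume that $T_y\subseteq T_z$. Since $T_z$ beats $y$ in $g$, the set $T_y\subsetneq T$ is dominant in $g$, a contradiction.

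We may therefore speak of \emph{the} hole. Parts (b) and (c) of Lemma~\ref{lem:sp} now give the following rule.
\begin{itemize}
\item[(H)] Let $g\in\G_T$ have the hole $y$, and let $g'\in\G_T$ arise from $g$ by reinforcing $a\in T\setminus\{y\}$ against $b\in T$. Then $g'$ has a hole. This hole is $y$ or $b$ if $y\neq b$, and it is $y$ or $a$ if $y=b$.
\end{itemize}

\noindent
\textbf{Step 2: Some $g\in\G_T$ has a hole $x$ such that $T\setminus\{x\}$ is tied.}

Among all $g\in\G_T$ with a hole, take one that minimizes $\sum_{a,b\in T}|g(a,b)|$, and let $x$ be its hole. If $b\succ_g a$ for some $a,b\in T\setminus\{x\}$, reinforce $a$ against $b$. The result lies in $\G_T$ by (T2), has a hole by (H), and has a smaller sum. This is impossible.

\medskip\noindent
\textbf{Step 3: Shrinking the tied set.}

Fix the alternative $x$ from Step~2. A \emph{configuration} $(g,D,t)$ consists of $g\in\G_T$, a non-empty set $D\subseteq T\setminus\{x\}$, and $t\in T\setminus D$ such that, with $Z=T\setminus(D\cup\{t\})$,
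\[
D\text{ is tied},\qquad D\succ_g Z,\qquad \{x\}\succ_g Z\setminus\{x\},\qquad g\text{ has a hole in }D\cup\{t\}.
\]
Step~2 provides a configuration with $D=T\setminus\{x\}$ and $t=x$. Take a configuration in which $|D|$ is minimal.

We modify $g$ by reinforcements within $T$ and keep writing $g$ for the current margins. Reinforcing $a$ against $b$ can delete only the edge from $b$ to $a$. Each time, we name a \emph{detour} from $b$ to $a$, so that $g$ stays in $\G_T$ by (T1). The margins between $D$ and $Z$, and those between $x$ and $Z$, are never changed.

Since $T$ is strongly connected and $D\succ_g Z$, the alternative $t$ weakly dominates some member of $D$. While it weakly dominates two distinct members $d$ and $d'$, name them so that $d$ is not the hole, and reinforce $d$ against $t$. The detour is $t\succsim_g d'\succsim_g d$, and the hole stays in $D\cup\{t\}$ by (H). This process ends with some $c\in D$ such that
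\[
t\succsim_g c\qquad\text{and}\qquad D\setminus\{c\}\succ_g\{t\}.
\]
Next, we apply the following two operations for as long as one of them is applicable. Both preserve the displayed relations and keep the hole in $D\cup\{t\}$.
\begin{enumerate}
\item \emph{If the hole is $t$, reinforce $c$ once against each $d\in D\setminus\{c\}$ in turn.} The detour is $d\succsim_g t\succsim_g c$. By (H), the hole before each reinforcement is $t$ or one of the alternatives $d$ treated earlier, so it is neither $c$ nor the current $d$. Afterwards, $t$ is the sole dominator of $c$. By Lemma~\ref{lem:sole}, the hole then lies in $D$.
\item \emph{If the hole is in $D$, $t\neq x$, and $t\succsim_g x$, reinforce $x$ against $t$.} Here $x\in Z$, so the detour is $t\succsim_g c\succsim_g x$. By (H), the hole stays where it is or moves to $t$.
\end{enumerate}
The second operation does not change any margin of a member of $D$. So $D$ is still tied when the first operation is first applied, and from then on $t$ remains the sole dominator of $c$ and cannot be the hole again. The first operation is thus applied at most once. The second is applied only finitely often, as it lowers $g(t,x)$. When we stop, the hole lies in $D$, and $x$ beats every other member of $Z\cup\{t\}$.

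If $D\neq\{c\}$, then $D\setminus\{c\}$ is tied and beats $Z\cup\{t\}$. Hence $(g,D\setminus\{c\},c)$ is a configuration, which contradicts the minimality of $|D|$. If $D=\{c\}$, then $c$ is the hole and $x$ beats every alternative in $A\setminus\{x,c\}$. As $g$ has no Condorcet winner, $c$ is the sole dominator of $x$, which contradicts Lemma~\ref{lem:sole}.
\end{proof}

\begin{lemma}\label{lem:robust}
$f$ is a robust dominant set rule.
\end{lemma}

\begin{proof}
Let $g\in\G$ and $X=f(g)$. For any $h\in\G$, let $h^X$ arise from $h$ by setting all margins within $X$ to zero.

\medskip\noindent
\textbf{Step 1: $f(g^X)=X$, and $X$ is dominant in $g$.}

By Lemma~\ref{lem:contain}, $\tc(g)\subseteq X$. If $X$ is not tied, then some $b\in\tc(g)$ beats some $a\in X$: this is clear if $\tc(g)=X$, and otherwise any $a\in X\setminus\tc(g)$ will do. Reinforce $a$ against $b$. By (T2), $b$ stays in the top cycle and is therefore still chosen. By Lemma~\ref{lem:sp}(c), the choice set is still $X$. Each such step moves a margin within $X$ towards zero, so repeating it yields $f(g^X)=X$.

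Now $\tc(g^X)$ is a dominant subset of the tied set $X$ and hence equals $X$. Since $g$ and $g^X$ agree between $X$ and $A\setminus X$, the set $X$ is dominant in $g$.

\medskip\noindent
\textbf{Step 2: If $X$ is dominant in $h\in\G$, then $f(h)\subseteq X$.}

For large $n$, we have $nh(a,b)\geq g(a,b)$ for all $a\in X$ and $b\notin X$. We can then pass from $g^X$ to $nh^X$ by reinforcements against alternatives outside $X$. Throughout, $X$ is the top cycle, so no member of $X$ leaves the choice set. By Lemma~\ref{lem:sp}(b), the choice set never changes. Thus $f(h^X)=f(nh^X)=X$.

Suppose that $f(h)\not\subseteq X$. Both sets are dominant in $h$, so $X\subsetneq f(h)$. Pass from $h$ to $h^X$ by repeatedly reinforcing some $a\in X$ against some $b\in X$ that beats it. After such a step, $b$ still weakly dominates $a$, so no dominant set contains $a$ without $b$. By Step~1 and Lemma~\ref{lem:sp}(c), the choice set never changes. Hence $f(h)=f(h^X)=X$, a contradiction.
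\end{proof}

\subsection{Proofs of the Main Results}

It remains to obtain strong Condorcet-consistency, which we do for both theorems at once.

\begin{lemma}\label{lem:cc}
Let $f$ be pairwise, homogeneous, and strategyproof. If $f$ is set non-imposing, or both neutral and non-imposing, then it is strongly Condorcet-consistent.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sp}(b), the choice set $\{x\}$ is preserved by every reinforcement against an alternative other than $x$. Hence, for all $g,h\in\G$,
\begin{equation}\label{eq:single}
f(g)=\{x\}\ \text{ and }\ h(x,z)\geq g(x,z)\text{ for all }z\in A\quad\Longrightarrow\quad f(h)=\{x\}.
\end{equation}

Let $x$ be the Condorcet winner in $h$. Under either assumption, there is a $g$ with $f(g)=\{x\}$. For large $n$, \eqref{eq:single} applies to $g$ and $nh$. So $f(h)=f(nh)=\{x\}$.

Conversely, suppose that $f(g)=\{x\}$ although $g(x,y)\leq 0$ for some $y\neq x$. Consider any $h$ in which $\{x,y\}$ is tied and dominant. Again, \eqref{eq:single} applies to $g$ and $nh$ for large $n$, so $f(h)=\{x\}$. It thus suffices to find one such $h$ with $f(h)\neq\{x\}$. If $f$ is neutral, take one that is invariant under exchanging $x$ and $y$. If $f$ is set non-imposing, start from margins with the choice set $\{x,y\}$ and push down the other alternatives until $\{x,y\}$ is dominant. The choice set is still $\{x,y\}$ by Lemma~\ref{lem:sp}(a). By the previous paragraph there is no Condorcet winner, so $\{x,y\}$ is tied.
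\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
If the SCC is strategyproof, it is a robust dominant set rule by Lemmas~\ref{lem:cc} and~\ref{lem:robust}.

For the converse, let $f$ be any robust dominant set rule. Suppose that voter $i$ deviates from $R$ to $R'$ and that $Y\succ_i^F X$, where $X=f(R)$ and $Y=f(R')$. The deviation cannot raise the margin of $y$ over $x$ if $y\succ_i x$. So
\begin{equation}\label{eq:deviation}
g_{R'}(y,x)\leq g_R(y,x)\quad\text{for all $y\in Y$ and $x\in X$ that are not both in $X\cap Y$.}
\end{equation}
If there were $y\in Y\setminus X$ and $x\in X\setminus Y$, dominance would give $g_R(y,x)<0<g_{R'}(y,x)$, contrary to \eqref{eq:deviation}. So one of the two sets is a proper subset of the other.

If $X\subsetneq Y$, then $X$ beats $Y\setminus X$ in $R$ and, by \eqref{eq:deviation}, also in $R'$. As $Y$ is dominant in $R'$, so is $X$, and robustness gives $Y\subseteq X$. If $Y\subsetneq X$, then $Y$ beats $X\setminus Y$ in $R'$ and, by \eqref{eq:deviation}, also in $R$. As $X$ is dominant in $R$, so is $Y$, and robustness gives $X\subseteq Y$. Both cases are contradictory, so $f$ is strategyproof.
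\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tc}]
By its definition, the top cycle is pairwise, homogeneous, and a robust dominant set rule. It is therefore strategyproof, as just shown. It is set non-imposing because it returns $X$ whenever $X$ is tied and dominant.

Conversely, let $f$ satisfy the four axioms. By Lemmas~\ref{lem:cc} and~\ref{lem:robust}, $f$ is a robust dominant set rule, so $\tc(R)\subseteq f(R)$ for every profile $R$. By set non-imposition, $\tc(R)=f(R')$ for some profile $R'$, and since this set is dominant in $R$, robustness gives $f(R)\subseteq\tc(R)$.
\end{proof}

\end{document}
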